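# Hurwitz moves in action: A short proof of exact sampling from the Mallows model through Cayley metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Păun (2017) constructed $n-1$ stochastic matrices on $\mathbb S_n$, $n\ge2$, and showed that every row of their product is the Mallows distribution through Cayley metric. We give a short, self-contained proof, for every parameter $\theta>0$, every central permutation and every initial distribution. One extremal choice among the shortest factorizations of a permutation gives both a system of coordinates on $\mathbb S_n$ and the Cayley distance in these coordinates. Each entry of the product is then the probability of a single path. The proof needs no cycle decomposition, no formula of Cayley, no reversibility and no G method.

## 1 The factorization we need

This section contains the only auxiliary result. Its statement is classical (see, e.g., Fligner and Verducci (1986) and Petersen (2011)). We prove it directly from the definition of the metric.

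Let $n\ge2$. Set $\langle n\rangle=\{1,\dots,n\}$, and let $\mathbb S_n$ be the group of permutations of $\langle n\rangle$. Products are compositions of functions, so the right factor acts first. We write $(u,v)$ for the transposition of $u\ne v$, and put $(u,u)=\mathrm{Id}$.

**Definition 1.1.** The *Cayley distance* $C(\sigma,\sigma_0)$ is the least $m\ge0$ for which $\sigma=\sigma_0t_1\cdots t_m$ with transpositions $t_1,\dots,t_m$. A factorization attaining this minimum is called *shortest*.

(Multiplying on the left gives the same distance, because a conjugate of a transposition is a transposition.)

Fix $\sigma_0\in\mathbb S_n$. Set
$$I=\{x=(x_1,\dots,x_{n-1})\mid x_l\in\{l,\dots,n\},\ \forall l\in\langle n-1\rangle\},$$
$$[x]=\sigma_0(1,x_1)(2,x_2)\cdots(n-1,x_{n-1})\qquad\forall x\in I.$$

**Theorem 1.2.** *The map $x\mapsto[x]$ is a bijection from $I$ to $\mathbb S_n$, and*
$$C([x],\sigma_0)=|\{l\mid x_l\ne l\}|\qquad\forall x\in I.\tag{1}$$

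**Proof.** Let $\sigma\in\mathbb S_n$. Among its shortest factorizations
$$\sigma=\sigma_0(a_1,b_1)\cdots(a_m,b_m),\qquad a_r<b_r,$$
choose one for which $(a_m,\dots,a_1)$ is lexicographically largest. We claim that $a_1<\dots<a_m$. Two neighbors $s=(a_r,b_r)$ and $t=(a_{r+1},b_{r+1})$ are distinct, since otherwise they would cancel. If $a_r\ge a_{r+1}$, rewrite their product as another product of two transpositions:
$$st=\begin{cases}(sts)\,s&\text{if }a_r>a_{r+1},\\ t\,(b_r,b_{r+1})&\text{if }a_r=a_{r+1}.\end{cases}\tag{2}$$
In both cases $a_{r+1}$ increases while $a_{r+2},\dots,a_m$ are unchanged. This contradicts the choice and proves the claim.

Inserting the identity factors $(l,l)$ for the missing $l\in\langle n-1\rangle$, we obtain $\sigma=[x]$ for an $x$ satisfying (1). Thus the elements of $I$ that satisfy (1) already map onto $\mathbb S_n$. As $|I|=n!$, they are all of $I$, and the map is a bijection. $\square$

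## 2 The Markov chain

In this section, we prove Păun's theorem and then compare the argument with earlier ones.

Let $\theta>0$. The *Mallows model through Cayley metric* (see Mallows (1957) and Fligner and Verducci (1986)) is the row vector $\pi$ given by
$$\pi_\sigma=\frac{\theta^{C(\sigma,\sigma_0)}}{Z}\quad\forall\sigma\in\mathbb S_n,\qquad Z=\sum_{\sigma\in\mathbb S_n}\theta^{C(\sigma,\sigma_0)}.$$

For $l\in\langle n-1\rangle$, Păun writes a state in the form
$$\alpha\,(l,i_l)\,\sigma_l,\qquad\alpha=\sigma_0(1,i_1)\cdots(l-1,i_{l-1}),\tag{3}$$
where $k\le i_k\le n$, $\forall k\in\langle l\rangle$, and $\sigma_l\in\mathbb S_n$ fixes each of $1,\dots,l$. (The proof below shows that each state has exactly one such expression.) His stochastic matrix $P_l$ is defined by
$$(P_l)_{\alpha(l,i_l)\sigma_l\to\alpha(l,j)\sigma_l}=\frac{\pi_{\alpha(l,j)\sigma_l}}{\sum_{k=l}^n\pi_{\alpha(l,k)\sigma_l}},\qquad l\le j\le n,\tag{4}$$
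all other entries being $0$. Let $e'$ be the column vector of ones.

**Theorem 2.1 (Păun (2017), Theorem 2.3).** *Let $n\ge2$, $\theta>0$ and $\sigma_0\in\mathbb S_n$. Set $P=P_1P_2\cdots P_{n-1}$. Then*
$$P=e'\pi.$$
*Hence $\pi$ is the stationary distribution of the chain with transition matrix $P$, and the chain has distribution $\pi$ from time $1$ onward, whatever its initial distribution $p_0$.*

**Proof.** The product defining $[x]$ has the form (3), with $i_k=x_k$ for $k\le l$ and
$$\sigma_l=(l+1,x_{l+1})\cdots(n-1,x_{n-1}),$$
an empty product being $\mathrm{Id}$. So every state has an expression (3). It has only one, because there are $n(n-1)\cdots(n-l+1)\cdot(n-l)!=n!$ expressions in all.

By (4), therefore, $P_l$ replaces $x_l$ with some $j$ and keeps the other coordinates. By (1), the powers of $\theta$ contributed by the other coordinates cancel in (4). So, whatever $x$ is, the value $j$ has probability
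$$q_l(j)=\frac1{Z_l}\begin{cases}1&\text{if }j=l,\\ \theta&\text{if }l<j\le n,\end{cases}\qquad Z_l=1+(n-l)\theta.$$

In the product $P_1\cdots P_{n-1}$, coordinate $l$ can change only at step $l$. The only path from $[x]$ to $[y]$ is thus the one that writes $y_l$ at step $l$, for each $l$. Using (1) again,
$$P_{[x]\to[y]}=\prod_{l=1}^{n-1}q_l(y_l)=\frac{\theta^{C([y],\sigma_0)}}{Z_1\cdots Z_{n-1}}\qquad\forall x,y\in I.\tag{5}$$
Each row of $P$ is a probability distribution proportional to $\pi$, so it equals $\pi$. Finally, $pP=pe'\pi=\pi$ for every probability distribution $p$, in particular for $p=p_0$ and $p=\pi$. $\square$

We add four comments, none of which is needed for the proof.

*First*, we compare with the earlier arguments. Păun's proof uses his Theorem 2.1 on the expressions (3), his Theorem 2.2 on distances (argued through disjoint cycles), a sequence of nested partitions, a quoted theorem on products of matrices stable on partitions, and detailed balance.

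The shortest route we know from the literature avoids that matrix theory by treating $\pi$ as a translate of an Ewens measure, which is a product measure in suitable coordinates. For this point of view, see Fligner and Verducci (1986), Kerov, Olshanski and Vershik (2004), and Bourgade, Nikeghbali and Rouault (2011). See also Petersen (2011) for an algebraic version, and Irurozki, Calvo and Lozano (2014) for sampling. Written in full, this route reaches (1) in three stages:

1. The map $x\mapsto[x]$ is a bijection, by induction.
2. The permutation $\sigma_0^{-1}[x]$ has $n-|\{l\mid x_l\ne l\}|$ cycles, by inserting letters into cycles as in the Chinese restaurant process.
3. The distance is $n$ minus the number of cycles (Cayley (1849)). This requires a lower bound for arbitrary factorizations, usually obtained by studying how a transposition cuts or joins cycles.

The proof of Theorem 1.2 replaces all three stages with the rewriting (2) and the count $|I|=n!$. It starts from a factorization that is already shortest and never changes its length, so there is no lower bound left to prove. This is the simplification offered here. The remaining step, that one sweep of a Gibbs sampler draws exactly from a product measure, is a standard observation.

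*Second*, the tools in Theorem 1.2 are old. The two rules in (2) are the moves $st=(sts)s$ and $st=t(tst)$ of Hurwitz (1891). They appear in a textbook proof that the identity is not an odd permutation (see, e.g., Gallian (2010), Chapter 5). They are also commonly used to bring factorizations to a preferred shape (see, e.g., Baumeister et al. (2014) and, for monotone factorizations, Campion Loth and Rattan (2024)). Shortest factorizations ordered by their smaller entries are studied in Lévy (2011). The link between lexicographically extremal and monotone chains is familiar from Björner (1980).

*Third*, the other quantities computed in Păun (2017) can be read from (5). Taking $[y]=\sigma_0$ gives the known formula
$$Z=(1+\theta)(1+2\theta)\cdots(1+(n-1)\theta).$$
Summing over the last coordinates shows that the states with prescribed $i_1,\dots,i_l$ in (3) have total probability $q_1(i_1)\cdots q_l(i_l)$. Păun obtains these probabilities from a separate Uniqueness theorem.

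*Fourth*, the order of the matrices is irrelevant:
$$P_{l_1}\cdots P_{l_k}=e'\pi\iff\{l_1,\dots,l_k\}=\langle n-1\rangle.$$
If every index occurs, the last values written in the coordinates are independent with laws $q_1,\dots,q_{n-1}$, and (5) holds as before. If an index is absent, that coordinate never changes, so the product has zero entries, whereas $e'\pi$ has none.

We close with the case that Păun uses as an illustration.

**Example 2.2.** Let $n=3$ and $\sigma_0=213$, in one-line notation. The state $321$ has three shortest factorizations,
$$\sigma_0(2,3)(1,2),\qquad\sigma_0(1,2)(1,3),\qquad\sigma_0(1,3)(2,3).$$
The first rule in (2) turns the first into the third, and the second rule turns the second into the third. So $321=[3,3]$. From $123=[2,2]$, the only path to this state passes through $312=[3,2]$. Therefore
$$P_{123\to321}=\frac{\theta}{1+2\theta}\cdot\frac{\theta}{1+\theta}=\pi_{321}.$$
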